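\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\MLD}{\mathrm{MLD}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Labels versus Samples in Differentially Private Multiclass PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case sample complexity of $(\epsilon,\delta)$-differentially private PAC learning for classes with $k+1$ labels and multiclass Littlestone dimension $d$. For every $d\ge2$ and $k\ge1$, error $\alpha$, and small $\delta$, it is $\Theta\big(d\log((k+1)/\delta)/(\alpha\epsilon)\big)$. The upper bound improves the $\tilde O(d^6\log^8k)$ bound of Bun, Gaboardi and Sivakumar, and also the $\tilde O(d\log^3k)$ bound that their reduction gives with the recent binary learner of Moran and Yan. We obtain it by adapting that learner to many labels. The lower bound shows that $\Omega(\log k)$ samples are needed already at dimension two. Its proof constructs a class for which accurate hypotheses can be traced, and shows that a private learner with few samples cannot be traced.
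\end{abstract}

\tableofcontents

\section{Introduction}

Classifiers are often trained on records that describe individual people, and a published classifier may reveal those records. Differential privacy~\cite{DMNS} limits how much any one record can affect the output. Differentially private PAC learning~\cite{KLNRS} is the basic model for studying what this protection costs in samples. For binary labels, the worst-case cost is now known in terms of the Littlestone dimension~\cite{MY,ST}.

In multiclass learning the labels come from $[k]=\{0,1,\dots,k\}$, and $k$ may be very large. Without privacy, this need not matter: a class of multiclass Littlestone dimension $d$ can be learned from $O(d)$ samples for every $k$. With privacy, some dependence on $k$ is unavoidable~\cite{MSY}, but the known bounds leave its rate open. We study the following question: \emph{How many samples does a private learner need, as a function of both the dimension and the number of labels?}

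\begin{theorem}[Informal]\label{thm:inf-upper}
Every $[k]$-valued class of multiclass Littlestone dimension $d$ can be learned with $(1,\delta)$-differential privacy from $O\big(d\log(k+1)+d\log(d/\delta)\big)$ samples.
\end{theorem}

The cost of the labels adds to the cost of the binary problem. In particular, up to $\mathrm{poly}(d/\delta)$ labels change the bound by only a constant factor.

\subsection{Online vs.\ Private Learnability with Many Labels}

The Littlestone dimension is the optimal mistake bound in online learning~\cite{Lit,DSBS}. A binary class is privately learnable exactly when its dimension $d$ is finite~\cite{ALMM,BLM}. Ghazi et al.~\cite{GGKM} gave a learner with $\tilde O(d^6)$ samples, Lyu~\cite{Lyu} reduced this to $\tilde O(d^5)$, and Moran and Yan~\cite{MY} reached $O(d\log(d/\delta))$. For inverse polynomial $\delta$, Stemmer and Tsfadia~\cite{ST} proved a matching $\Omega(d\log d)$ lower bound, even for classes of VC dimension two. Dharangutte and Sanyal~\cite{DSb} characterized the cost of each individual binary class by a different parameter, the stable radius.

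Jung, Kim and Tewari~\cite{JKT} extended the qualitative equivalence to finitely many labels. Bun, Gaboardi and Sivakumar~\cite{BGS} then proved the bound $\tilde O(d^6\log^8(k+1))$ by learning each bit of the label separately. Their reduction accepts any binary learner, and with the learner of~\cite{MY} it gives $\tilde O(d\log^3(k+1))$. This is the best bound we know of that follows from stated results. The three logarithms come from the number of bits, the accuracy required for each bit, and the Littlestone dimension of each bit.

In the other direction, private learnability implies finite dimension for any label set~\cite{FHMST}. Moran, Shlimovich and Yan~\cite{MSY} recently disproved the converse. They showed that classes of dimension one are privately learnable even with infinitely many labels, and that some class of dimension two is not. To defeat a learner with $n$ samples, their construction spends one label on each pair of separated cliques of size $\Theta(n)$ in a graph with $2^{\Omega(n)}$ vertices. It therefore uses $2^{\Omega(n^2)}$ labels, and the lower bound it yields is at most of order $\sqrt{\log k}$. We close the gap between $\sqrt{\log k}$ and $\log^3k$, and do so for every $d\ge2$.

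\begin{theorem}[Informal]\label{thm:inf-lower}
For every $d\ge2$, every $k\ge1$, and small $\delta$, some $[k]$-valued class of multiclass Littlestone dimension at most $d$ requires $\Omega\big(d\log(k+1)+d\log(1/\delta)\big)$ samples to learn with $(1,\delta)$-differential privacy.
\end{theorem}

Here $\delta\le 1/(8d\log(k+1))$ is small enough. In that range the two theorems agree up to a constant factor. The lower bound holds for improper learners.

\subsection{Techniques}

For Theorem~\ref{thm:inf-upper} we do not split labels into bits. We follow the proof of Moran and Yan~\cite{MY}, who rank hypotheses, select a data-dependent set of candidates, and run an exponential mechanism that favors high rank. These ideas are theirs. We check that they work for the multiclass dimension, and that $k$ enters only through the base of counting bounds whose exponent is at most $d$.

Our main technical contribution is the $d\log(k+1)$ term in Theorem~\ref{thm:inf-lower}. In the construction of~\cite{MSY}, the inputs are vertices of a random graph and the concepts are pairs of cliques. We exchange these roles. An input is a list of $m$ signed vertices, called \emph{keys}, whose signs agree with a pseudorandom graph. A concept is a single key. The graph keeps the dimension at two, and since each input involves only $m$ vertices, $m+2$ labels suffice. The size of the graph no longer affects the number of labels, so we can make the graph as pseudorandom as we like.

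The analysis has two parts. First, suppose that a hypothesis is built from some of the keys in a random pool, and that it predicts well on inputs containing those keys. We show that it can be traced to one of them. The tracer uses a hybrid argument, as in lower bounds from traitor tracing and fingerprinting codes~\cite{DNRRV,BUV}. It also uses the sprinkling technique from random graph theory and an approximate Efron--Stein decomposition in the style of~\cite{GLL}.

Second, we plant keys in the data along a random chain of $T$ nested sets of geometrically growing size. We show that a private algorithm with $o(T)$ samples can rarely name any planted key. This step is related to lower bounds for private selection~\cite{CHS,SU}. The chain needs only $2^{O(T)}$ keys, and $m$ is polynomial in the number of keys, so we can take $T=\Theta(\log k)$. A product construction then supplies the factor $d/\alpha$.

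The $\log(1/\delta)$ term comes from the class of lines, by a known argument~\cite{FX,DSb}. We include it in Appendix~\ref{app:lines} for completeness.

\section{Background}

We write $\log$ for the base-two logarithm and $\TV$ for total variation distance. Domains are countable, which avoids questions of measurability. All classes in our lower bounds are finite and have finite domains.

\subsection{Differentially Private PAC Learning}

Two datasets in $(\X\times[k])^n$ are \emph{neighbors} if they differ in at most one entry.

\begin{definition}[Differential privacy, \cite{DMNS}]
A randomized algorithm $A$ is $(\epsilon,\delta)$-differentially private if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

For a distribution $P$ on $\X\times[k]$ and a function $g:\X\to[k]$, let $\err_P(g)=\Pr_{(x,y)\sim P}[g(x)\ne y]$. Let $\ell_S(g)$ be the number of mistakes of $g$ on a dataset $S$. We call $P$ \emph{realizable} by a class $H$ if $\err_P(h)=0$ for some $h\in H$.

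\begin{definition}[Private PAC learning, \cite{KLNRS}]
An algorithm $A$ is an $(\alpha,\beta)$-accurate learner for $H$ with $n$ samples if $\Pr_{S\sim P^n,A}[\err_P(A(S))>\alpha]\le\beta$ for every realizable $P$. It is a private learner if it is also differentially private on all datasets, realizable or not.
\end{definition}

The output need not belong to $H$, and we place no limit on running time.

\subsection{Multiclass Littlestone Dimension}

Consider a complete binary tree in which each internal node carries a point of $\X$, and the two edges below it carry different labels. A class $G$ \emph{shatters} the tree if the examples along each root-to-leaf path are consistent with some member of $G$.

\begin{definition}[Multiclass Littlestone dimension, \cite{DSBS}]
$\MLD(G)$ is the largest depth of a tree shattered by $G$. We set $\MLD(\emptyset)=-1$.
\end{definition}

For nonempty $G$, this equals the optimal mistake bound of a deterministic online learner~\cite{DSBS}. Note that $\MLD(G)\le0$ exactly when $|G|\le1$. Write $G_{x,y}=\{g\in G:g(x)=y\}$. Joining two shattered trees at a root $x$ shows that, for $y\ne y'$ and $t\ge0$,
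\begin{equation}\label{eq:join}
\MLD(G_{x,y})\ge t\ \text{ and }\ \MLD(G_{x,y'})\ge t\quad\Longrightarrow\quad\MLD(G)\ge t+1.
\end{equation}

We use two known results. The first is the bound on $0$-covers in~\cite[Theorem 5.6]{BGS}, applied to a tree that is constant on each level. The second is the Vapnik--Chervonenkis relative deviation bound~\cite{AS}, applied to the loss class.

\begin{lemma}\label{lem:sauer}
If $G$ is $[k]$-valued and $n\ge\MLD(G)=d\ge1$, then $G$ induces at most $(ekn/d)^d$ labelings of any $n$ points.
\end{lemma}

\begin{lemma}\label{lem:vc}
If $G$ induces at most $L$ labelings of any $2n$ points, then for every distribution $P$,
\[
\Pr_{S\sim P^n}\big[\exists g\in G:\ \err_P(g)>\alpha,\ \ell_S(g)\le\alpha n/2\big]\le4Le^{-\alpha n/16}.
\]
\end{lemma}

\section{Main Results}

\subsection{A Learner with Logarithmic Dependence on the Number of Labels}

\begin{theorem}\label{thm:upper}
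Let $H$ be a class with label set $[k]$ and $\MLD(H)=d\ge1$. For all $\epsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate learner for $H$ with sample complexity
\[
O\left(\frac{d\log\frac{(k+1)d}{\alpha\epsilon\delta}+\log\frac1\beta}{\alpha\epsilon}\right).
\]
\end{theorem}

This strengthens~\cite[Theorem 3.7]{BGS}. The case $k=1$ is~\cite[Theorem 1]{MY}. The proof occupies Sections~\ref{sec:rank} and~\ref{sec:upper}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $k\ge1$ be integers, and let $\alpha,\beta\in(0,1/8]$, $\epsilon\in(0,1]$ and $\delta\in(0,\epsilon/16]$. There is a finite class with label set $[k]$ and multiclass Littlestone dimension at most $d$ for which every $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate learner has sample complexity
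\[
\Omega\left(\frac{d}{\alpha\epsilon}\cdot\min\left\{\log\frac{(k+1)\epsilon}{\delta},\ \frac\epsilon\delta\right\}\right).
\]
The implied constant is absolute.
\end{theorem}

We prove this in Section~\ref{sec:lower}. The assumption $d\ge2$ is necessary by the result of~\cite{MSY} on dimension one. The second term of the minimum is also necessary. Running a non-private learner on a random $\delta$ fraction of the data is $(0,\delta)$-private, and for constant $\beta$ it needs $O(d/(\alpha\delta))$ samples for every $k$.

\begin{corollary}\label{cor:tight}
Let $d\ge2$, $k\ge1$, $\alpha\in(0,1/8]$ and $\epsilon\in(0,1]$. Suppose that $0<\delta\le\alpha\epsilon^2/(d\log(k+1))$ and $\delta\le\beta\le1/8$. Over all $[k]$-valued classes of multiclass Littlestone dimension at most $d$, the largest sample complexity of $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate learning is
\[
\Theta\left(\frac{d}{\alpha\epsilon}\log\frac{k+1}{\delta}\right).
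\]
\end{corollary}

\begin{proof}
Both $d/(\alpha\epsilon)$ and $1/\beta$ are at most $1/\delta$, so Theorem~\ref{thm:upper} gives the upper bound. Next, $\epsilon/\delta\ge16\log(k+1)$. Hence Theorem~\ref{thm:lower} applies, and its minimum is at least $\frac12\log((k+1)\epsilon/\delta)$. Finally, $\delta\le\epsilon^2$ gives $\epsilon/\delta\ge\delta^{-1/2}$.
\end{proof}

\section{Multiclass Rank}\label{sec:rank}

In this section and the next, $H$ is a fixed $[k]$-valued class with $\MLD(H)=d\ge1$. The definitions and lemmas are multiclass versions of those of Moran and Yan~\cite{MY}. Good families go back to Malliaris and Shelah~\cite{MS}.

\subsection{Definition}

For a class $G$, a function $f:\X\to[k]$ and a set $W\subseteq\X$, let $G[f,W]$ consist of the members of $G$ that agree with $f$ on $W$.

\begin{definition}[Rank]
For $0\le r\le d+1$, let $F_r$ be the set of functions $f:\X\to[k]$ such that
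\[
\MLD(H[f,W])\ge\min\{r,\ d+1-|W|\}\qquad\text{whenever }|W|\le d+1.
\]
The \emph{rank} $\rho(f)$ of $f\in F_0$ is the largest $r$ with $f\in F_r$.
\end{definition}

We have $H\subseteq F_0$ and $F_0\supseteq F_1\supseteq\dots\supseteq F_{d+1}$. Taking $W=\emptyset$ shows that $F_{d+1}=\emptyset$.

If $\rho(f)=r$, then some set $W_f$ satisfies the inequality above for $r$ and violates it for $r+1$. This forces
\[
|W_f|\le d-r\qquad\text{and}\qquad\MLD(H[f,W_f])=r.
\]
Fix one such set for each $f\in F_0$, and put $Q_f=F_0[f,W_f]$.

\begin{definition}[Good family]
A finite class $G$ with $|G|\ge2$ is \emph{good}, with \emph{center} $b:\X\to[k]$, if $|G[b,W]|>|G|/2$ whenever $|W|\le d+1$.
\end{definition}

\subsection{Properties of the Rank}

Functions of high rank form classes of low dimension, both globally and inside each $Q_f$.

\begin{lemma}\label{lem:dim}
For $0\le s\le d$ we have $\MLD(F_s)\le d-s$. For $f\in F_0$ and $0\le s\le\rho(f)$ we have $\MLD(Q_f\cap F_s)\le\rho(f)-s$.
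\end{lemma}

\begin{proof}
Suppose that $\MLD(H[f,W])=r\ge s$ and $|W|\le d-r$. We show that $\MLD(F_s[f,W])\le r-s$. The two statements are the cases $W=\emptyset$ and $W=W_f$.

Assume that $F_s[f,W]$ shatters a tree of depth $r-s+1$. Consider a root-to-leaf path, with point set $W'$, that is realized by $g\in F_s[f,W]$. Since $|W\cup W'|\le d+1-s$, the class $H[g,W\cup W']$ shatters a tree of depth $s$. Attach that tree at the leaf. Doing so at every leaf gives a tree of depth $r+1$ shattered by $H[f,W]$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:center}
If $G\subseteq F_s$ is good with center $b$, then $b\in F_{s+1}$.
\end{lemma}

\begin{proof}
Let $|W|\le d+1$. There are two different functions $g,g'\in G[b,W]$. If $|W|=d+1$, then $H[b,W]=H[g,W]$ is nonempty, as required. Otherwise, choose $x$ with $g(x)\ne g'(x)$. Both $H[g,W\cup\{x\}]$ and $H[g',W\cup\{x\}]$ have dimension at least $\min\{s,d-|W|\}\ge0$. By~\eqref{eq:join}, $\MLD(H[b,W])\ge\min\{s+1,d+1-|W|\}$.
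\end{proof}

The number of labels enters in the next lemma. Put $B=2k(d+1)$.

\begin{lemma}\label{lem:extract}
Let $t\ge0$. Every class $G$ with $\MLD(G)\le t$ and $|G|>B^t$ contains a good family.
\end{lemma}

\begin{proof}
We may assume that $G$ is finite. We use induction on $t$, the case $t=0$ being vacuous. By~\eqref{eq:join}, for every $x$ there is a label $b(x)$ such that $\MLD(G_{x,y})\le t-1$ for all $y\ne b(x)$. If one of these subclasses has at least $|G|/B$ members, apply the induction hypothesis to it. Otherwise, at each point fewer than $k|G|/B=|G|/(2(d+1))$ members disagree with $b$. By a union bound, $G$ is good with center $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Candidate Sets}

Let $U\subseteq\X$ be finite. Partition $F_0$ into \emph{$U$-cells}, placing two functions in the same cell if they agree on $U$. Within each cell, go through the ranks $r=d,d-1,\dots,0$. Select every function of rank $r$ that lies in no $Q_h$ for a function $h$ of higher rank already selected in that cell. Let $C(U)$ be the set of all selected functions. The construction has the following property.

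\begin{claim}\label{cl:cover}
Every $f\in F_0$ lies in $Q_h$ for some $h\in C(U)$ in the same $U$-cell, where either $h=f$ or $\rho(h)>\rho(f)$.
\end{claim}

\begin{lemma}\label{lem:count}
Let $V$ be a $U$-cell. Then $|C(U)\cap V|\le2B^d$. Moreover, for every $h\in F_0$ and $t\ge1$, at most $B^t$ members of $C(U)\cap V\cap Q_h$ have rank $\rho(h)-t$.
\end{lemma}

\begin{proof}
We first show that the members of $C(U)\cap V$ of a given rank $s$ contain no good family. Suppose that $G$ is one, with center $b$. Then $b\in F_{s+1}$ by Lemma~\ref{lem:center}. At each point of $U$, the center agrees with some member of $G$, so $b\in V$. By Claim~\ref{cl:cover}, $b\in Q_f$ for some $f\in C(U)\cap V$ of rank greater than $s$. Some $g\in G$ agrees with $b$ on $W_f$. Then $g\in Q_f$, so $g$ was not selected, a contradiction.

By Lemmas~\ref{lem:dim} and~\ref{lem:extract}, $C(U)\cap V$ therefore has at most $B^{d-s}$ members of rank $s$. For $s\le\rho(h)$, at most $B^{\rho(h)-s}$ of them lie in $Q_h$. Finally, $\sum_{s=0}^dB^{d-s}\le2B^d$.
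\end{proof}

\subsection{The Learner and Its Privacy}

Set $\eta=\epsilon\delta/3$ and $\Lambda=2(k+1)B/\eta$. Given a dataset $S$ with point set $U$, the learner $A$ outputs $f\in C(U)$ with probability $w_S(f)/Z_S$, where
\[
w_S(f)=\Lambda^{\rho(f)}e^{-\epsilon\ell_S(f)/3},\qquad Z_S=\sum_{f\in C(U)}w_S(f).
\]

\begin{lemma}
$A$ is $(\epsilon,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Let $S,S'$ be neighbors with point sets $U,U'$. Using Claim~\ref{cl:cover} for $U'$, assign each $f\in C(U)\setminus C(U')$ to some $h\in C(U')$ such that $f\in Q_h$, $\rho(h)>\rho(f)$, and $f$ agrees with $h$ on $U'$. In particular, $\ell_{S'}(f)=\ell_{S'}(h)$.

Since $|U\setminus U'|\le1$, the functions assigned to one $h$ lie in at most $k+1$ different $U$-cells. Lemma~\ref{lem:count} gives
\[
\sum_{f\in C(U)\setminus C(U')}w_{S'}(f)\le\sum_{h\in C(U')}w_{S'}(h)\cdot(k+1)\sum_{t\ge1}(B/\Lambda)^t\le\eta Z_{S'}.
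\]
We also have $w_S\le e^{\epsilon/3}w_{S'}$ pointwise. Hence, for every event $E$,
\begin{equation}\label{eq:priv}
Z_S\Pr[A(S)\in E]\le e^{\epsilon/3}Z_{S'}\big(\Pr[A(S')\in E]+\eta\big).
\end{equation}
Exchanging $S$ and $S'$ and letting $E$ be the set of all outputs gives $Z_{S'}\le e^{\epsilon/3}(1+\eta)Z_S\le e^{2\epsilon/3}Z_S$. Substituting this in~\eqref{eq:priv} and using $e^\epsilon\eta\le\delta$ proves the lemma.
\end{proof}

\subsection{Putting the Pieces Together}

Let $P$ be realizable, let $n\ge d$, and draw $S\sim P^n$. By Lemma~\ref{lem:dim}, $\MLD(F_0)=d$. Lemmas~\ref{lem:sauer} and~\ref{lem:count} then give $|C(U)|\le2B^d(ekn/d)^d$. The cell of the target contains a candidate with no mistakes, so $Z_S\ge1$. Therefore
\[
\Pr[\ell_S(A(S))>\alpha n/2]\le2(B\Lambda ekn/d)^de^{-\alpha\epsilon n/6}.
\]
Add the bound of Lemma~\ref{lem:vc} for $F_0$, with $L=(2ekn/d)^d$. Then use $z\le e^z$ with $z=\alpha\epsilon n/(32d)$ to get
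\[
\Pr[\err_P(A(S))>\alpha]\le6\left(\frac{B\Lambda ekn}{d}\right)^de^{-\alpha\epsilon n/16}\le6\left(\frac{32B\Lambda ek}{\alpha\epsilon}\right)^de^{-\alpha\epsilon n/32}.
\]
This is at most $\beta$ when $n\ge\frac{32}{\alpha\epsilon}\big(d\ln\frac{32B\Lambda ek}{\alpha\epsilon}+\ln\frac6\beta\big)$. Since $B\Lambda=O(k^3d^2/(\epsilon\delta))$, Theorem~\ref{thm:upper} follows. \qed

\section{Tightness of Theorem~\ref{thm:upper}}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. We make no attempt to optimize constants.

\subsection{Reduction to Dimension Two}

It is convenient to let a learner take a distribution as its input. All domains in this section are finite.

\begin{definition}[Smooth maps and hard classes]
A randomized map $\mathcal L$ from distributions on $\X\times[k]$ to hypotheses is \emph{$(\lambda,\gamma)$-smooth} if, for all $P,P'$ and all events $E$,
\[
\Pr[\mathcal L(P)\in E]+\gamma\le e^{\lambda\TV(P,P')}\big(\Pr[\mathcal L(P')\in E]+\gamma\big).
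\]
A class $H$ is \emph{$(\lambda,\gamma)$-hard} if there is a finitely supported prior $\Pi$ on its realizable distributions such that every $(\lambda,\gamma)$-smooth map satisfies $\E_{P\sim\Pi,\mathcal L}[\err_P(\mathcal L(P))]>1/4$.
\end{definition}

The smoothness inequality is preserved by mixtures of maps and by randomized post-processing. The next lemma is a variant of a lemma of Karwa and Vadhan~\cite{KV}.

\begin{lemma}\label{lem:smooth}
Let $A$ be $(\epsilon,\delta)$-differentially private on $n$ samples, with $0<\epsilon\le1$. The map that runs $A$ on a sample from $P^n$ is $(2\epsilon n,\delta/\epsilon)$-smooth.
\end{lemma}

\begin{proof}
Let $P_s=(1-s)P'+sP$, and let $\pi(s)$ be the probability of $E$ on a sample from $P_s^n$. Let $\pi_i(z)$ be the same probability with the $i$th example fixed to $z$. Privacy gives $\max\pi_i\le e^\epsilon\min\pi_i+\delta$, and clearly $\min\pi_i\le\pi(s)$. Hence
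\[
\pi'(s)=\sum_{i=1}^n\sum_z\big(P(z)-P'(z)\big)\pi_i(z)\le n\,\TV(P,P')\big((e^\epsilon-1)\pi(s)+\delta\big).
\]
The right side is at most $2\epsilon n\,\TV(P,P')\,(\pi(s)+\delta/\epsilon)$. Integrating this differential inequality over $[0,1]$ proves the lemma.
\end{proof}

We amplify hardness with the product class of~\cite[Claim 6.2]{BGS} and a heavy dummy point, as in~\cite{BNS}. Direct-sum lower bounds for private binary learning appear in~\cite{DSa}.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\alpha,\beta\in(0,1/8]$ and $\epsilon\in(0,1]$. Suppose that $H$ is $[k]$-valued and $(\lambda,\delta/\epsilon)$-hard, with $\MLD(H)\le2$. For every $r\ge1$, there is a $[k]$-valued class of dimension at most $2r$ for which every $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate learner needs more than $\lambda r/(16\alpha\epsilon)$ samples.
\end{lemma}

\begin{proof}
The new domain consists of $r$ disjoint copies of $\X$ and one more point $x_0$. A concept labels $x_0$ with $0$ and follows an arbitrary member of $H$ on each copy. Running an optimal online learner on each copy makes at most $2r$ mistakes, which bounds the dimension.

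Let $A$ be a private, accurate learner with $n$ samples, and let $\Pi$ witness the hardness of $H$. Define $\mathcal L(P)$ as follows. Choose $i\in\{1,\dots,r\}$ uniformly, set $P_i=P$, and draw the other $P_j$ independently from $\Pi$. Form the mixture that gives weight $1-8\alpha$ to $(x_0,0)$ and weight $8\alpha/r$ to $P_j$ on copy $j$. Run $A$ on $n$ samples from this mixture, and restrict its output to copy $i$.

Changing $P$ to $P'$ moves the mixture by $(8\alpha/r)\TV(P,P')$. By Lemma~\ref{lem:smooth}, $\mathcal L$ is $(16\alpha\epsilon n/r,\delta/\epsilon)$-smooth.

When $P\sim\Pi$, the mixture is realizable, and $i$ is independent of the mixture and of the run of $A$. With probability at least $1-\beta$, the average error over the $r$ copies is at most $1/8$. So the expected error of $\mathcal L$ is at most $1/8+\beta\le1/4$. Hardness now forces $16\alpha\epsilon n/r>\lambda$.
\end{proof}

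It remains to find hard classes of dimension two. The next three subsections prepare the proof of the following theorem.

\begin{theorem}\label{thm:hard}
Let $T\ge1$ be an integer, and let $k+1\ge2^{36T}+2$. There is a finite $[k]$-valued class of dimension at most two that is $(T\ln2,\gamma)$-hard for every $\gamma\in[0,1/(16T)]$.
\end{theorem}

\subsection{The Hard Class}

Put $M=64^T$ and $m=M^6=2^{36T}$. Let $N$ be a power of two so large that
\[
\xi:=2^{\binom m2}\sqrt{2/N}\le5^{-m}.
\]
Let $\Sigma$ be the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $N/2$. It is an $N\times N$ sign matrix with zero row and column sums and spectral norm $\sqrt{2N}$. So for independent uniform indices $i,j$ and $[-1,1]$-valued functions $\phi,\psi$,
\begin{equation}\label{eq:had}
\big|\E[\phi(i)\Sigma(i,j)\psi(j)]\big|\le\sqrt{2/N}.
\end{equation}

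Call the numbers $1,\dots,m$ \emph{columns}. A \emph{vertex} $v$ of column $c$ is a vector with one entry $v(c')\in\{1,\dots,N\}$ for each column $c'\ne c$. For vertices $v,v'$ of columns $c<c'$, put $\sigma(v,v')=\sigma(v',v)=\Sigma(v(c'),v'(c))$.

\begin{definition}[The class $H$]
The domain $\X$ consists of all tuples $x=(x_1,\dots,x_m)$, where $x_c=(v_c,b_c)$ is a vertex of column $c$ together with a sign $b_c\in\{\pm1\}$, such that
\[
b_cb_{c'}=\sigma(v_c,v_{c'})\qquad\text{for all }c\ne c'.
\]
A \emph{key} is a triple $(c,v,b)$, where $v$ is a vertex of column $c$ and $b$ is a sign. The class $H$ has one function for each key:
\[
h_{c,v,b}(x)=\begin{cases}b\,b_c&\text{if }v_c=v,\\ \star_c&\text{otherwise.}\end{cases}
\]
The $m+2$ labels $+1,-1,\star_1,\dots,\star_m$ are identified with distinct elements of $[k]$.
\end{definition}

\begin{claim}\label{cl:two}
$\MLD(H)\le2$.
\end{claim}

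\begin{proof}
It suffices to show that $\MLD(H_{x,y})\le1$ for all $x$ and $y$. If a class shatters a tree of depth two with root $x'$, then two different labels are each taken at $x'$ by at least two of its functions. We rule this out for $H_{x,y}$. Write $x'_c=(v'_c,b'_c)$.

Suppose that $y=\star_c$. Then all functions in $H_{x,y}$ have keys in column $c$. At $x'$, only one key of that column gives $+1$ and only one gives $-1$. So only the label $\star_c$ can repeat.

Suppose that $y=\pm1$. Then $H_{x,y}$ consists of the functions $h_{c,v_c,yb_c}$, one per column, so no star label repeats at $x'$. If the functions of columns $c$ and $c'$ both give signs at $x'$, then $v'_c=v_c$ and $v'_{c'}=v_{c'}$. The product of these two signs is $b_cb_{c'}b'_cb'_{c'}=\sigma(v_c,v_{c'})^2=1$. So only one of the labels $\pm1$ occurs at $x'$.
\end{proof}

Next we show that the columns of a uniform point of $\X$ behave almost independently. For a set $K$ of columns and a function $\phi$ on $\X$, let $\Av_K\phi(x)$ be the average of $\phi$ over the points of $\X$ that agree with $x$ on $K$. We write $\Av_{-c}$ when $K$ consists of all columns except $c$.

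\begin{lemma}\label{lem:pseudo}
Let $\phi,\psi:\X\to[-1,1]$. The following bounds hold at every point of $\X$.
\begin{enumerate}
\item[(a)] Let $I,J,K$ be disjoint. If $\phi$ depends only on $x_{I\cup K}$ and $\psi$ only on $x_{J\cup K}$, then
\[|\Av_K(\phi\psi)-\Av_K\phi\cdot\Av_K\psi|\le\xi.\]
\item[(b)] If $c\notin K$ and $\phi$ depends only on columns other than $c$, then
\[\Av_{-c}\big|\Av_{K\cup\{c\}}\phi-\Av_K\phi\big|\le2^m\xi.\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take densities with respect to independent uniform signs and vertex entries, and extend functions by zero where they are undefined. Put $\chi_{cc'}=b_cb_{c'}\sigma(v_c,v_{c'})$. The product $\prod_{c<c'}(1+\chi_{cc'})$ is constant on $\X$ and zero elsewhere. The factors involving a given column $c$ depend on different entries of $v_c$, and each averages to one over its entry. We can therefore integrate out one column at a time. This shows that the product is the density of a uniform $x\in\X$, and that $x_K$ has density
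\begin{equation}\label{eq:marg}
\prod_{\{c,c'\}\subseteq K}(1+\chi_{cc'}).
\end{equation}

For (a), fix $x_K$, and let $p$ and $q$ be the conditional densities of $x_I$ and $x_J$. By~\eqref{eq:marg}, their joint conditional density is $pq\prod_{c\in I,c'\in J}(1+\chi_{cc'})$. Expand this product. The constant term contributes $\Av_K\phi\cdot\Av_K\psi$ to $\Av_K(\phi\psi)$.

Every other term contains some $\chi_{cc'}$. Fix all variables except $v_c(c')$ and $v_{c'}(c)$. Then $p$, $q$ and the other factors $\chi$ are constant, $\phi$ depends only on the first variable, and $\psi$ only on the second. By~\eqref{eq:had}, the term contributes at most $\|p\|_\infty\|q\|_\infty\sqrt{2/N}$ in absolute value. There are fewer than $2^{|I||J|}$ such terms, and $2^{|I||J|}\|p\|_\infty\|q\|_\infty\le2^{\binom m2}$. This proves (a).

For (b), let $\Delta=\Av_{K\cup\{c\}}\phi-\Av_K\phi$ and $\psi=\mathrm{sign}(\Delta)$. Both depend only on $x_{K\cup\{c\}}$. By (a),
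\[
\Av_K|\Delta|=\Av_K(\phi\psi)-\Av_K\phi\cdot\Av_K\psi\le\xi.
\]
By~\eqref{eq:marg}, the density of $x_c$ given all other columns is at most $2^m$ times its density given $x_K$. Hence $\Av_{-c}|\Delta|\le2^m\Av_K|\Delta|$.
\end{proof}

\subsection{Tracing Accurate Hypotheses}

A point $x$ \emph{contains} the key $(c,v,b)$ if $x_c=(v,b)$. For a sign $y$, let $yx\in\X$ be obtained by multiplying all signs of $x$ by $y$.

Let $a$ be a set of keys contained in a common point. Define $D_a$ to be the distribution of $(yx,y)$, where $x$ is uniform among the points containing $a$ and $y$ is an independent uniform sign. Every key $\kappa\in a$ satisfies $h_\kappa(yx)=y$, so $h_\kappa$ has no error on $D_a$.

For a hypothesis $g:\X\to[k]$, put
\[
\Gamma_g(x)=\mathbf1[g(x)=+1]-\mathbf1[g(-x)=+1].
\]
Let $\adv_g(a)$ be the average of $\Gamma_g$ over the points containing $a$, and let
\[
\Phi_g(a)=\max_{a'\subseteq a}\adv_g(a').
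\]
By symmetry, $\adv_g(\emptyset)=0$. So $\Phi_g$ takes values in $[0,1]$, and it is monotone under inclusion. The fraction of mistakes of $g$ on the two examples $(x,+1)$ and $(-x,-1)$ is at least $(1-\Gamma_g(x))/2$. Hence
\begin{equation}\label{eq:err}
\err_{D_{a'}}(g)\ge\frac{1-\Phi_g(a)}2\qquad\text{for all }a'\subseteq a.
\end{equation}

We generate \emph{random keys} as follows. Draw one uniform point $x\in\X$ and, independently, uniform columns $c_1,c_2,\dots$ with replacement. Let $\kappa_u$ be the key of $x$ in column $c_u$, and write $\kappa_I=\{\kappa_u:u\in I\}$. We first show that a fixed hypothesis has little advantage on all subsets of a small random pool at once.

\begin{lemma}\label{lem:fixed}
For every fixed $g$ and every integer $0\le t\le\sqrt m$, we have $\E[\Phi_g(\{\kappa_1,\dots,\kappa_t\})]\le2t/\sqrt m$.
\end{lemma}

\begin{proof}
For sets of columns $I$ and $R$, put $f_I=\Av_I\Gamma_g$ and $\Delta_R=\sum_{I\subseteq R}(-1)^{|R\setminus I|}f_I$. Then $f_I=\sum_{R\subseteq I}\Delta_R$ and $\Delta_\emptyset=0$. Norms and inner products below refer to the uniform distribution on $\X$.

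Lemma~\ref{lem:pseudo}(a), with $K=I\cap J$, gives $\big|\langle f_I,f_J\rangle-\|f_{I\cap J}\|_2^2\big|\le\xi$ for all $I$ and $J$. There are $5^m$ triples $(R,I,J)$ with $I,J\subseteq R$, so
\[
\sum_R\|\Delta_R\|_2^2\le5^m\xi+\sum_R\sum_{I,J\subseteq R}(-1)^{|I|+|J|}\|f_{I\cap J}\|_2^2.
\]
Consider the coefficient of $\|f_K\|_2^2$ in the last sum. A column outside $K$ may lie outside $R$, in $R\setminus(I\cup J)$, in $I\setminus J$, or in $J\setminus I$. These four choices carry the signs $+,+,-,-$, and so they cancel. Only the set of all columns survives, with coefficient one. Therefore $\sum_R\|\Delta_R\|_2^2\le1+\|\Gamma_g\|_2^2\le2$.

Now $\Phi_g(\{\kappa_1,\dots,\kappa_t\})$ is at most the sum of $|\Delta_R(x)|$ over the nonempty sets $R\subseteq\{c_1,\dots,c_t\}$. A given $R$ is included with probability at most $(t/m)^{|R|}$, independently of $x$. By Cauchy--Schwarz, the expectation is at most
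\[
\sum_{R\ne\emptyset}(t/m)^{|R|}\|\Delta_R\|_2\le\sqrt{2\big((1+t^2/m^2)^m-1\big)}\le\sqrt{2(e^{t^2/m}-1)}\le\frac{2t}{\sqrt m}.\qedhere
\]
\end{proof}

A hypothesis built from some of the keys can have a large advantage. The next lemma shows that it then reveals one of those keys. It is essential that the tracer is not told the set $I$.

\begin{lemma}[Tracing]\label{lem:trace}
There is a randomized procedure $\Tr(g,x,c_1,\dots,c_M)$, with output in $\{1,\dots,M\}\cup\{\bot\}$, that has the following property. Fix any $I\subseteq\{1,\dots,M\}$, and let $g$ be computed from $(\kappa_u)_{u\in I}$ and independent coins. Then
\[
\E[\Phi_g(\kappa_I)]\le2\Pr[\Tr\in I]+\frac7M.
\]
\end{lemma}

\begin{proof}
We define two procedures $\Tr_1$ and $\Tr_2$, and let $\Tr$ run one of them, chosen by a fair coin.

Put $a_u=\{\kappa_1,\dots,\kappa_u\}$. Draw further independent uniform columns $c'_1,\dots,c'_{M^2}$ and an independent uniform $s\in\{0,\dots,M^2-1\}$. Let $e_j$ be the set of keys of $x$ in columns $c'_1,\dots,c'_j$. Averaging over $s$ and $c'$ only, define
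\[
Y_u=\E_{s,c'}[\Phi_g(a_u\cup e_s)]\qquad(0\le u\le M).
\]
These numbers are determined by the tracer's input. By monotonicity, $0\le Y_0\le\dots\le Y_M\le1$ and $Y_M\ge\Phi_g(\kappa_I)$. The procedure $\Tr_1$ outputs $u$ with probability $Y_u-Y_{u-1}$, and outputs $\bot$ with the remaining probability.

\begin{claim}\label{cl:tr1}
$\E[Y_M]\le\E[Y_0]+\Pr[\Tr_1\in I]+1/M$.
\end{claim}

\begin{proof}
Let $u\notin I$. The column $c_u$ is uniform and independent of $(g,x,c_1,\dots,c_{u-1},s,c'_1,\dots,c'_s)$. So we may replace it by $c'_{s+1}$, which gives
\[
\E[Y_u-Y_{u-1}]=\frac1{M^2}\sum_{j=0}^{M^2-1}\E\big[\Phi_g(a_{u-1}\cup e_{j+1})-\Phi_g(a_{u-1}\cup e_j)\big]\le\frac1{M^2},
\]
because the sum telescopes. The indices outside $I$ thus contribute at most $1/M$ to $\E[Y_M-Y_0]$. The indices in $I$ contribute exactly $\Pr[\Tr_1\in I]$.
\end{proof}

We cannot bound $\E[Y_0]$ by Lemma~\ref{lem:fixed} directly, since $g$ depends on $x$. The second procedure handles this dependence. For each fixed $g$, regard $Y_0$ as a function $\phi_g(x)$ of the point. Let $K_u=\{c_1,\dots,c_u\}$, and define
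\[
Z_u=(\Av_{K_u}\phi_g)(x)\qquad(0\le u\le M),
\]
where $g$ is held fixed in the averaging. The procedure $\Tr_2$ outputs the least $u$ with $Z_u-Z_{u-1}>M^{-2}$, or $\bot$ if there is none.

\begin{claim}\label{cl:tr2}
$\E[Y_0]\le\Pr[\Tr_2\in I]+6/M$.
\end{claim}

\begin{proof}
Given $\kappa_1,\dots,\kappa_M$ and the coins, $g$ is fixed and $x$ is uniform among the points containing $a_M$. Hence $\E[Y_0]=\E[Z_M]$. For every $g$, Lemma~\ref{lem:fixed} gives $Z_0\le2M^2/\sqrt m=2/M$. So $Z_M\le3/M$ whenever $\Tr_2=\bot$, and
\begin{equation}\label{eq:ZM}
\E[Z_M]\le3/M+\Pr[\Tr_2\ne\bot].
\end{equation}

Fix $u\notin I$. The function $\phi_g$ is the average over $(s,c')$ of the functions $\phi_{g,s,c'}(x)=\Phi_g(e_s)$, each of which depends only on columns $c'_1,\dots,c'_s$. By the triangle inequality, $\E|Z_u-Z_{u-1}|\le\E|\Delta|$, where
\[
\Delta=\big(\Av_{K_u}\phi_{g,s,c'}-\Av_{K_{u-1}}\phi_{g,s,c'}\big)(x)\in[-1,1].
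\]
The probability that $c_u$ equals another $c_j$ with $j\le M$, or some $c'_j$, is at most $2M^2/m=2M^{-4}$. Fix $s$, the coins, and a choice of all these columns for which this does not happen. Fix also the values of $x$ outside column $c_u$. These choices determine $g$, because $u\notin I$. Lemma~\ref{lem:pseudo}(b) now bounds the conditional expectation of $|\Delta|$ by $2^m\xi\le(2/5)^m\le1/m\le M^{-4}$.

It follows that $\E|Z_u-Z_{u-1}|\le3M^{-4}$. By Markov's inequality, $\Pr[\Tr_2=u]\le3M^{-2}$. Summing over $u\notin I$ gives $\Pr[\Tr_2\ne\bot]\le\Pr[\Tr_2\in I]+3/M$. Together with~\eqref{eq:ZM}, this proves the claim.
\end{proof}

The lemma follows from Claims~\ref{cl:tr1} and~\ref{cl:tr2}, since $\Pr[\Tr_1\in I]+\Pr[\Tr_2\in I]=2\Pr[\Tr\in I]$.
\end{proof}

\subsection{Hiding Keys in a Chain}

A \emph{chain} is a sequence $\mathcal I=(I_1,\dots,I_T)$ with $I_1\subset\dots\subset I_T\subset\{1,\dots,M\}$ and $|I_j|=64^{j-1}$. We also put $I_0=\emptyset$ and $I_{T+1}=\{1,\dots,M\}$.

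\begin{lemma}\label{lem:chain}
Let $\mathcal B$ be a randomized map from chains to $\{1,\dots,M\}\cup\{\bot\}$. Suppose that
\[
\Pr[\mathcal B(\mathcal I)\in E]\le2\Pr[\mathcal B(\mathcal I')\in E]+\gamma
\]
for every $E$ whenever $\mathcal I$ and $\mathcal I'$ differ in at most one set. Then a uniformly random chain satisfies $\Pr[\mathcal B(\mathcal I)\in I_T]\le1/16+T\gamma$.
\end{lemma}

\begin{proof}
For $1\le j\le T+1$, let $p_j=\Pr[\mathcal B(\mathcal I)\in I_j\setminus I_{j-1}]$. These probabilities sum to at most one.

Fix $j\le T$, and obtain $\mathcal I'$ by resampling $I_j$ conditionally on the other sets. Then $\mathcal I'$ is also a uniform chain. Given $\mathcal I'$, the original $I_j\setminus I_{j-1}$ is a uniform subset of $I_{j+1}\setminus I_{j-1}$ of a fixed size. Its relative size is at most $|I_j|/|I_{j+1}|=1/64$. Applying the assumption to each pair $(\mathcal I,\mathcal I')$ and averaging gives
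\[
p_j\le2\Pr[\mathcal B(\mathcal I')\in I_j\setminus I_{j-1}]+\gamma\le\frac2{64}(p_j+p_{j+1})+\gamma.
\]
Summing over $j\le T$ gives $\sum_{j\le T}p_j\le4/64+T\gamma$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The class $H$ has dimension at most two by Claim~\ref{cl:two}. To define the prior, draw random keys $\kappa_1,\dots,\kappa_M$ and an independent uniform chain $\mathcal I$, and set
\[
P=\frac1T\sum_{j=1}^TD_{\kappa_{I_j}}.
\]
The single key in $\kappa_{I_1}$ belongs to every $\kappa_{I_j}$, so $P$ is realizable.

Let $\mathcal L$ be $(T\ln2,\gamma)$-smooth. Put $g=\mathcal L(P)$ and run the tracer on $(g,x,c_1,\dots,c_M)$. We analyze this experiment in two ways.

First fix $x$ and $c_1,\dots,c_M$. The tracer's output is then a randomized function of the chain, and it depends on the chain only through $g$. Changing one set of the chain moves $P$ by at most $1/T$ in total variation. By smoothness, the assumption of Lemma~\ref{lem:chain} holds. Averaging over $x$ and the columns gives
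\[
\Pr[\Tr\in I_T]\le\frac1{16}+T\gamma\le\frac18.
\]

Now fix the chain instead. Then $g$ is computed from $(\kappa_u)_{u\in I_T}$ and independent coins, so Lemma~\ref{lem:trace} applies with $I=I_T$. Averaging over the chain gives
\[
\E[\Phi_g(\kappa_{I_T})]\le2\cdot\frac18+\frac7{64}<\frac12.
\]
Every $\kappa_{I_j}$ is a subset of $\kappa_{I_T}$, so~\eqref{eq:err} gives $\E[\err_P(g)]>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\delta/\epsilon\le1/16$ and $r=\lfloor d/2\rfloor\ge d/3$. By Lemma~\ref{lem:amp}, it suffices to find a $[k]$-valued class of dimension at most two that is $(\lambda,\gamma)$-hard with
\[
\lambda=\Omega\big(\log(1/\gamma)+\min\{\log(k+1),1/\gamma\}\big).
\]
Indeed, the expression in parentheses is at least $\min\{\log((k+1)/\gamma),1/\gamma\}$.

Lemma~\ref{lem:lines} in the appendix gives a class with $\lambda=\frac14\ln(1/\gamma)$. This is enough when $k\le2^{36}$. For larger $k$, Theorem~\ref{thm:hard} gives a class with $\lambda=T\ln2$, where
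\[
T=\min\left\{\left\lfloor\frac{\log(k-1)}{36}\right\rfloor,\ \left\lfloor\frac1{16\gamma}\right\rfloor\right\}\ge1.
\]
Here $T=\Omega(\min\{\log(k+1),1/\gamma\})$. We take whichever of the two classes has the larger $\lambda$.
\end{proof}

\appendix
\section{Hardness of Lines}\label{app:lines}

Feldman and Xiao~\cite{FX} used lines in a finite plane to separate pure from approximate private learning. The second moment calculation below appears in~\cite[Section 3]{DSb}, and products of this class are studied in~\cite{NG}. We restate the argument in terms of smooth maps.

\begin{lemma}\label{lem:lines}
For every $\gamma\in(0,1/16]$ there is a finite binary class of dimension at most two that is $(\frac14\ln(1/\gamma),\gamma)$-hard. This holds even if hypotheses may use any label in $[k]$.
\end{lemma}

\begin{proof}
Let $p\ge9/\gamma$ be prime. The class consists of the indicators of the lines $L=\{(z,az+b):z\in\mathbb F_p\}$ in $\mathbb F_p^2$. Two lines through a given point share no other point. So the subclass that labels a given point with $1$ has dimension at most one, and the whole class has dimension at most two.

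Let $P_L$ put half of its mass uniformly on $L$ with label $1$, and half uniformly off $L$ with label $0$. The prior chooses $a$ and $b$ uniformly.

Fix a hypothesis $g$. Let $\mu$ and $Y$ be the fractions of the plane and of $L$, respectively, on which $g=1$. Then
\[
\err_{P_L}(g)\ge\frac{1-Y}2+\frac{p\mu-Y}{2(p-1)}\ge\frac12-|Y-\mu|.
\]
The values $az+b$ are uniform and pairwise independent, so $\E[Y]=\mu$ and $\mathrm{Var}(Y)\le1/(4p)$. Let $E_L$ be the set of hypotheses with error at most $1/3$ on $P_L$. Chebyshev's inequality gives $\Pr_L[g\in E_L]\le9/p\le\gamma$.

Suppose that a $(\frac14\ln(1/\gamma),\gamma)$-smooth map $\mathcal L$ has expected error at most $1/4$. By Markov's inequality, $\Pr[\mathcal L(P_L)\in E_L]\ge1/4$. Compare each $P_L$ with one fixed distribution $P'$, and average over $L$. This gives
\[
\frac14+\gamma\le\gamma^{-1/4}\big(\Pr[\mathcal L(P')\in E_L]+\gamma\big)\le2\gamma^{3/4}\le\frac14,
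\]
a contradiction.
\end{proof}

\end{document}
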